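\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{infthm}{Theorem}
\renewcommand{\theinfthm}{\Alph{infthm}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\newcommand{\Hide}{\texttt{Hide}}
\newcommand{\Sb}{\overline{S}}

\title{Testing Expansion in Directed Graphs:\\ The Limits of Bidirectional Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expansion of an undirected bounded-degree graph can be tested with about $\sqrt n$ queries, times a polynomial in the inverse expansion. Banerjee and Lofgren proposed that bidirectional estimation carries such tests over to directed graphs. We show that this speedup survives for large expansion and is lost at inverse polylogarithmic expansion. Our main result is that for every $\eta>0$ there is a $C$ such that $n^{1-\eta}$ in- and out-neighbor queries are needed to distinguish a digraph of expansion $\log^{-C}n$ from one with a balanced vertex set that \emph{no edge leaves}. The same bound holds for finding a path in such an expander, and for distinguishing $n/\log^C n$ disjoint paths between two sets from no path at all. The proof rests on a general transformation that preserves reachability, has polylogarithmic overhead, and makes $q$ queries to the new graph worth only $O(q^2/m)$ queries to the original $m$-edge graph. In the other direction, we give an $\widetilde O(n^{1/2+\eta})$-query tester for expansion at least $\log^{-1/3}n$.
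\end{abstract}

\section{Introduction}

Many sublinear algorithms for undirected graphs count collisions between random walks. Banerjee and Lofgren~\cite{BL} showed that the resulting square-root saving does not require reversibility: by also exploring backwards from a typical target, one can estimate a transition probability of order $\delta$ in a sparse Markov chain in time proportional to $1/\sqrt\delta$. Among the applications they list, without a formal statement, is conductance testing in directed graphs. We ask whether any algorithm can achieve this.

Let $G$ be a digraph on $n$ vertices, with parallel edges allowed and with in- and out-degrees at most a constant $d$. Write $e(S,\Sb)$ for the number of edges leaving $S$. The \emph{expansion} of $G$ is
\begin{equation}
\Phi(G):=\min_{\emptyset\ne S\subsetneq V}\frac{e(S,\Sb)}{\min\{|S|,|\Sb|\}}.
\end{equation}
Up to a constant factor, this is the conductance used in directed expander decompositions~\cite{FLL}. (Weighting cuts by the stationary distribution gives a different quantity, which we do not study.) Call $G$ \emph{$\epsilon$-far from expansion $\phi^*$} if changing at most $\epsilon n$ edges cannot produce a digraph with $\Phi\ge\phi^*$ and degrees at most $3d$. The slack in the degree bound is used only by our algorithm. A \emph{$(\phi,\phi^*,\epsilon)$-tester} queries in- and out-neighbors of vertices of its choice. With probability at least $2/3$, it accepts if $\Phi(G)\ge\phi$ and rejects if $G$ is $\epsilon$-far from expansion $\phi^*$.

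\subsection{Our Results}

For undirected graphs, $\widetilde O(n^{1/2+\eta}/(\epsilon\phi^2))$ queries suffice with $\phi^*=\Omega(\phi^2)$~\cite{KS,NS}. Our main result rules out a directed analogue.

\begin{infthm}[See Section \ref{ssec:lower}]\label{inf:lower}
For every $\eta>0$ there is a $C$ such that $n^{1-\eta}$ queries are needed to distinguish constant-degree digraphs with $\Phi\ge\log^{-C}n$ from those having a set $S$ with $n/3\le|S|\le2n/3$ and $e(S,\Sb)=0$.
\end{infthm}

Graphs of the second kind are $(\phi^*/4)$-far from expansion $\phi^*$ for every $\phi^*$. Hence \emph{no tester uses $n^{1-\eta}\,\mathrm{poly}(1/\phi,1/\epsilon)$ queries}, whatever polynomial loss from $\phi$ to $\phi^*$ we allow. An exponential dependence on $1/\phi$, on the other hand, restores the square root.

\begin{infthm}[See Section \ref{sec:tester}]\label{inf:upper}
For every $\eta>0$ there is a $(\phi,\Omega(\phi^3),\epsilon)$-tester that makes $\widetilde O(n^{1/2+\eta}/(\epsilon\phi^2))+(2/\epsilon)^{O(1/\phi^2)}$ queries.
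\end{infthm}

For $\phi\ge\log^{-1/3}n$ and $\epsilon\ge1/\mathrm{polylog}(n)$, this is $\widetilde O(n^{1/2+\eta})$. So the query exponent moves from $1/2$ to $1$ within the range $\phi=\log^{-\Theta(1)}n$. We do not determine the exponent at each point of that range.

Theorem \ref{inf:lower} comes from a black-box hardness amplification for directed reachability (Theorem \ref{thm:hide}). It turns a lower bound of $q$ queries on $m$-edge graphs into one of $\Omega(\sqrt{qm})$ queries on slightly larger graphs. Starting from a trivial instance, repeated use gives the exponents $1/2,3/4,7/8,\ldots$ Section \ref{sec:apps} lists further consequences.

\subsection{Existing Approaches for Expansion Testing}

The collision tester is due to Goldreich and Ron~\cite{GR}, and was analyzed in~\cite{CS,KS,NS}; recent variants appear in~\cite{Mel,PS}. The known lower bounds are $\Omega(\sqrt n)$~\cite{GR02} and $n^{1/2+\Omega(\phi^*)}$~\cite{CKK}. They transfer to digraphs by orienting each edge both ways, and we know of no stronger bound for directed expansion under bidirectional access.

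Among other digraph properties, strong connectivity is testable with a number of queries independent of $n$~\cite{BR}, and near-linear lower bounds for acyclicity appear in~\cite{CPW}. Tight bounds for single random-walk probabilities, including $\Omega(\min\{m,1/\delta\})$ for a worst-case pair, are given in~\cite{BJTWY}. These bounds come with no promise of expansion or of many disjoint paths.

The closest work in technique is that of Behnezhad, Roghani and Rubinstein on estimating matching size~\cite{BRR23,BRR24}. We take three ideas from it: concealing a sequence of special edges among regular ones, confusing random walks with edges between levels, and using recursion against algorithms that find cycles. Their instances separate two large matching sizes, and their recursion uses polynomially large degrees. We need a cut that no edge leaves, so our confusing edges must all point one way, and we can afford only polylogarithmic overhead.

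Layered graphs that hide a permutation come from streaming lower bounds~\cite{CKPSSY,AS}. Completing long chains inside a simulator is a device from indifferentiability proofs~\cite{HKT}. Our tester combines the known connection between directed expansion and Eulerian reweighting (see~\cite{LTW}) with a local balancing rule in the style of Awerbuch and Leighton~\cite{AL}.

\section{The Edge-Hiding Transformation}

We prove the lower bound in a generous model. The algorithm knows the vertex set and all degrees. Each vertex has numbered in-ports and out-ports, and the edges form a bijection from out-ports to in-ports. A query names any port and receives the port at the other end of its edge.

\subsection{Construction}

Let $H$ have $m$ edges, where $m$ is large, and put $\lambda=\lceil\log_2m\rceil$. We call a quantity \emph{negligible} if it is $m^{-\omega(1)}$. Set
\[
N=\lambda^2m,\quad k=\lambda^2,\quad r=\lambda^3,\quad h=\lambda^5,\quad D=h^4,\quad W=(h+1)D,\quad U=h^2W .
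\]
We route the edges of $H$ through layers $V_0,\ldots,V_h$, whose vertices carry hidden \emph{levels} in $\{0,\ldots,h\}$. The size of level $a$ in layer $t$ is proportional to an integer $w_t(a)$. With $F_t(a)=\sum_{b\le a}w_t(b)$, define these integers by
\[
w_0(a)=D,\qquad F_{t+1}(a)=\lceil g(F_t(a))\rceil,\qquad g(x)=\frac{Ux}{U-W+x}.
\]
The map $g$ fixes $0$ and $W$, and $|g'-1|\le2h^{-2}$ between them. Hence $F_t(h)=W$ and $w_t(a)\in[D/2,2D]$ for all $t\le h$. The integer
\begin{equation}\label{eq:flux}
e_t(a):=U\big(F_{t+1}(a)-F_t(a)\big)-\big(W-F_t(a)\big)F_{t+1}(a)
\end{equation}
equals $(U-W+F_t(a))(F_{t+1}(a)-g(F_t(a)))$, so it lies in $[0,U]$. Define a matrix $J_t$ by
\[
J_t(b,a)=w_t(b)w_{t+1}(a)+e_t(a)\mathbf 1_{\{b=a+1\}}\quad(a<b),\qquad J_t(b,a)=0\quad(a>b),
\]
with the diagonal chosen so that row $b$ sums to $Uw_t(b)$. By \eqref{eq:flux}, columns $0,\ldots,a$ together sum to $UF_{t+1}(a)$, so column $a$ sums to $Uw_{t+1}(a)$. The off-diagonal entries make up at most a fraction $h^{-2}+2/D\le2h^{-2}$ of any row or column. In particular, $J_t$ is nonnegative.

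\begin{algorithm}[ht]
\caption{$\Hide(H)$}\label{alg:hide}
\begin{algorithmic}[1]
\STATE Make $\lambda^2$ copies of every port of $H$; call them \emph{stubs}. Let $X_{-1}$ and $X_{h+1}$ be the $N$ out-stubs and the $N$ in-stubs. Let $\pi:X_{-1}\to X_{h+1}$ match them, copy by copy, along the edges of $H$. Keep the vertices of $H$, with the stubs as their ports.
\STATE Give $V_t$ exactly $NUw_t(a)$ vertices of level $a$. Each has $D$ out-ports if $t<h$, and $D$ in-ports if $t>0$.
\STATE Fix a set $X_t\subset V_t$ of $N$ \emph{core} vertices of level $t$. In each group of $D$ ports of a core vertex, call the first one \emph{special}.
\STATE For $0\le t<h$, join the out-ports of $V_t$ to the in-ports of $V_{t+1}$ by a bijection $\chi_t$, uniform among those with $NDJ_t(b,a)$ edges from level $b$ to level $a$ for all $a,b$.
\STATE Draw bijections $\pi_t:X_t\to X_{t+1}$, $-1\le t\le h$, uniformly subject to $\pi_h\circ\cdots\circ\pi_{-1}=\pi$. The pairs $(u,\pi_t(u))$ are \emph{links}. They form $N$ disjoint stub-to-stub paths, called \emph{rails}.
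\STATE For each link $(u,u')$ of $\pi_t$ with $0\le t<h$, let $p$ be the special out-port of $u$ and $p'$ the special in-port of $u'$. If the $\chi_t$-edges at $p$ and $p'$ both preserve the level, replace them by $p\to p'$ and $\chi_t^{-1}(p')\to\chi_t(p)$. The link is then called a \emph{wire}.
\STATE Add the links of $\pi_{-1}$ and $\pi_h$ as edges, using one extra port at each vertex of $X_0\cup X_h$.
\STATE Permute names uniformly within each class $X_0,\ V_0\setminus X_0,\ V_1,\ldots,V_{h-1},\ V_h\setminus X_h,\ X_h$. Renumber each group of $D$ ports uniformly.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:hide} gives the construction. The replacements in line 6 involve disjoint edges, since a level-preserving edge has at most one special port.

We answer a query through \emph{lookups} of single values of the random bijections or their inverses. An edge at a stub takes one link lookup. For an edge between $V_t$ and $V_{t+1}$, first look up $\chi_t$ at the queried port. If the resulting edge preserves the level and has a special port, make two more lookups: the $\pi_t$-link at that core vertex, and then $\chi_t$ at the special port on the link's other end. These three lookups determine two edges of $\Hide(H)$, the answer and its \emph{companion}. Names and port numbers are looked up when needed.

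\subsection{Intuition for the Construction}

Only wires raise the level. A path enters $V_0$ at level $0$ and can leave $V_h$ only at level $h$, so it must follow a single rail. To learn an edge of $H$, the algorithm must therefore identify one port out of $D$ many times in succession.

Without cycles, the only information about levels comes from the visible vertices at the two extremes. An ordinary edge occasionally falls to a lower level, with a probability that does not depend on where it started, and this erases the information faster than wires can carry it. A one-way flow of this kind would normally show in the degrees. Letting the level sizes drift according to $g$ keeps the layers exactly regular.

Cycles do help: collision statistics can compare the levels of two vertices. But $q$ queries produce only $O(q^2/N)$ collisions, and we show that every rail followed for long must be paid for by collisions of its own.

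\subsection{Analysis of the Transformation}

Throughout, the algorithm makes at most $q$ queries, where $1\le q\le N/h^2=m/\lambda^8$. We first study a model without cycles, then account for cycles, and finally build the simulator.

\paragraph{The tree model.}
In the \emph{ideal tree}, queries are answered by the same procedure, but all lookups are independent. A $\chi_t$-lookup has its marginal law, a link lookup is uniform on the adjacent set $X_t$, and a name is uniform on its class. Every answer is treated as a new node with freshly numbered ports, and stubs are leaves.

The \emph{state} of a node records its layer, its level, whether it is core, the side on which it was entered, and whether the entry port is special. The state $x$ determines the law $P_x$ of the node's subtree. The first query to a subtree reveals the name and entry port number of its root. A state or port of level $a$ has \emph{depth} $\min\{a,h-a\}$.

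For laws $P,Q$ of subtrees, let $\rho(P,Q)$ be the least number such that every algorithm with a bounded number of queries satisfies
\[
d_{TV}(\text{transcript under }P,\ \text{transcript under }Q)\le\rho(P,Q)\cdot\EE_P[\text{number of queries}].
\]
By averaging, it suffices to check deterministic algorithms, and so $\rho\le1$.

\begin{lemma}\label{lem:product}
Suppose an algorithm explores independent subtrees, with laws either $(P_i)_i$ or $(Q_i)_i$. Then its two transcript laws are at distance at most $\sum_i\rho(P_i,Q_i)\,\EE_P[\text{number of queries to subtree }i]$.
\end{lemma}

\begin{proof}
A complete transcript of a deterministic algorithm has probabilities of the form $\prod_i\alpha_i$ and $\prod_i\alpha'_i$ in the two cases. We have
\[
\Big(\prod_i\alpha_i-\prod_i\alpha'_i\Big)_+\le\sum_i(\alpha_i-\alpha'_i)_+\prod_{l\ne i}\alpha_l .
\]
Summed over transcripts, the $i$-th term is the distance obtained by changing only subtree $i$. To bound it, regard the other subtrees as the algorithm's coins.
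\end{proof}

\begin{lemma}\label{lem:decay}
Let $1\le j\le h/2$. Let $M,M'$ be the laws of the subtrees behind two ports with the same layer and direction and with depth at least $j$, the first port being non-special. Then $\rho(M,M')\le 8\cdot2^{-j}$.
\end{lemma}

\begin{proof}
Let $\Delta_j$ be the maximum of $\rho(P_x,P_y)$ over states $x,y$ of depth at least $j$ with the same layer and entry side, where $x$ is not core. Then $\Delta_0\le1$. We treat out-ports of layer $t$; for in-ports, reverse the order of the levels.

Consider an out-port of level $b$. For each $a<b$, with probability $w_{t+1}(a)/U$ it makes a \emph{regular move} to a uniform in-port of level $a$. This probability does not depend on $b$, and line 6 does not affect these moves. Otherwise the child has level $b-1$, $b$ or $b+1$. If the port is non-special, then except with probability $3/D$, the child is non-core and either has level $b$ or comes from a regular move. Here $2/D$ accounts for $e_t$, and $1/D$ for $\chi_t$ hitting a core vertex.

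Fix an algorithm. Write $E_c$ and $E_M$ for its expected number of queries under $P_c$ and $M$, and $d(c,c')$ for the distance between its transcripts under $P_c$ and $P_{c'}$. Let $o$ be the non-core child state with the same level as the first port. It has mass at least $1/2$ in $M$. By the triangle inequality through $o$,
\begin{equation}\label{eq:crude}
d(c,c')\le2\Delta_{j-1}E_o\le4\Delta_{j-1}E_M\qquad\text{for all $c,c'$ of depth at least $j-1$.}
\end{equation}
Regular moves to levels below $j$ are common to $M$ and $M'$, and all other children have depth at least $j-1$. Therefore
\begin{equation}\label{eq:special}
\rho(M,M')\le4\Delta_{j-1}.
\end{equation}

Now suppose both ports are non-special. Let $z$ be the non-core child state of level $j$. Both mixtures give it mass at least $\theta=h^{-3}/8$. Remove from each mixture this mass and the common regular moves. Couple the remainders $R,R'$ arbitrarily. Outside a set of mass $6/D$, a coupled pair $(c,c')$ consists of non-core states of depth at least $j$. For such a pair, comparing directly or through $z$ gives
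\[
d(c,c')\le\Delta_j\min\{E_c,2E_z\}\le\Delta_j\big((1-\theta/4)E_c+(\theta/2)E_z\big).
\]
We use \eqref{eq:crude} for the other pairs. Since $E_M\ge\sum_cR(c)E_c+\theta E_z$, we get
\begin{equation}\label{eq:ordinary}
\rho(M,M')\le(1-\theta/4)\Delta_j+(24/D)\Delta_{j-1}.
\end{equation}

Finally, take $x,y$ as in the definition of $\Delta_j$. Their names and entry port numbers have the same law, because $j\ge1$. Condition on these, and on the numbers of the special ports of $y$, and apply Lemma \ref{lem:product}. A given non-entry port of $y$ is special with probability at most $1/(D-1)$. The expected query counts are taken under $P_x$, so they do not depend on which ports those are. Averaging \eqref{eq:special} and \eqref{eq:ordinary} yields
\[
\Delta_j\le(1-\theta/4)\Delta_j+\Big(\frac{24}D+\frac4{D-1}\Big)\Delta_{j-1}.
\]
Thus $\Delta_j\le O(h^3/D)\Delta_{j-1}\le\Delta_{j-1}/2$, and \eqref{eq:special} gives the claim.
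\end{proof}

\begin{lemma}\label{lem:tree}
Let the root of an ideal tree be a core node entered through a special port. The probability that the algorithm follows $k$ successive wires from the root, with all their ends in layers $k,\ldots,h-k$, is negligible.
\end{lemma}

\begin{proof}
We may assume that the root's layer permits such a path. Let $\gamma_i$ be the largest probability, over $q$-query algorithms, that the first $i-1$ links from the root are wires and the algorithm outputs the numbers of the first $i$ onward special ports along them. Put $\gamma_0=1$.

Replace the subtree behind the $i$-th of these ports by an independent subtree with the law of a non-special port of the same level. By Lemma \ref{lem:decay}, applied conditionally on everything else, this changes the joint law of the transcript and these port numbers by at most $\zeta=8q2^{-k}$. After the replacement, the $i$-th number is uniform on $D$ values, independently of the transcript and the earlier numbers. Hence $\gamma_i\le\zeta+(\gamma_{i-1}+\zeta)/D$, and $\gamma_k\le D^{-k}+4\zeta$. An algorithm that follows the $k$ wires can guess their numbers with probability $1/q$, by outputting the path to a random explored node. So the probability in the lemma is at most $q\gamma_k$.
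\end{proof}

\paragraph{Accounting for cycles.}
The \emph{segments} of a set $\tau$ of links are its maximal paths, including single vertices. A segment with a stub at each end is a \emph{complete rail}.

\begin{lemma}\label{lem:switch}
Condition on a set $\tau$ of $s<N$ links being present. Any further link that would not complete a rail is present with probability at most $1/(N-s)$.
\end{lemma}

\begin{proof}
We may assume that the link can occur. It then joins two segments, one of which has no stub. Given an outcome containing the link, choose another rail with no link in $\tau$; there are at least $N-s-1$ choices. Exchange the vertices of the two rails in the layers of the stub-free segment. This preserves $\tau$ and the product $\pi$, and destroys the link. The exchange is undone by repeating it on the rails through the link's two ends. So distinct pairs of an outcome and a choice give distinct results.
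\end{proof}

The other bijections are simpler. Given $O(q)$ lookups, $\chi_t$ joins two specified free ports of levels $b$ and $a$ with probability equal to the number of remaining $(b,a)$-edges, divided by the product of the numbers of free ports at these two levels. Every level and name class has at least $N$ vertices. Together with Lemma \ref{lem:switch}, this gives the following fact.
\begin{itemize}
\item[$(*)$] Given $O(q)$ lookups, each outcome of a new lookup of $\chi_t$, of a link or of a name has at most $1+O(q/N)$ times its ideal probability, unless it completes a rail. With the same exception, the lookup returns any specified vertex with probability $O(1/N)$.
\end{itemize}
Call a rail \emph{long} if $r$ consecutive links on it are looked up during the execution.

\begin{lemma}\label{lem:long}
For every $H$, the number $Z$ of long rails satisfies $\EE[Z]=O(q^2/N)$.
\end{lemma}

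\begin{proof}
We may assume that the algorithm is deterministic and never asks for an edge it knows. In this proof, a vertex means a vertex of some $V_t$. A vertex is \emph{shown} once its name has occurred in a query or an answer. We split a query that uses a new name into two \emph{steps}: looking up the vertex with that name, and the query itself. Any other query is one step, so there are at most $2q$ steps.

A step \emph{reaches} the at most three vertices returned by its lookups, and \emph{involves} these and the queried vertex. It \emph{collides} if it reaches a vertex that was reached before. We keep a forest in which a newly reached vertex becomes a child of the queried vertex, or a root if there is none.

Give each step a private coin with heads probability $\kappa=c_0q/N$, for a large constant $c_0$. A step is an \emph{alarm} if it collides, completes a rail, or its coin shows heads. At an alarm we \emph{mark} the involved vertices one at a time, each together with all its ancestors. The nearest ancestor that was already marked, if any, is the \emph{junction} of that marking.

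\medskip\noindent\emph{1. There are few alarms.}
Call a step an \emph{echo} if it asks for the companion edge of an earlier step. Every other step begins with a new lookup, and its lookups stay new up to and including the first that returns a previously reached vertex. Let $Y$ count the non-echo steps that collide without completing a rail, and let $Y'$ count heads. By $(*)$, $\EE[Y+Y']=O(q^2/N)$. At most $Z$ steps complete a rail.

Let $n_v$ be the number of non-echo steps that reach $v$. A non-echo step $Q$ is echoed at most once, at a vertex $v$ that $Q$ reached but did not show. The step that showed $v$ is either another non-echo step or the echo of one, so $n_v\ge2$. The number of echoes is therefore at most
\[
\sum_{n_v\ge2}n_v\le2\sum_{n_v\ge1}(n_v-1)\le6(Y+Z).
\]
In total there are at most $7(Y+Z)+Y'$ alarms.

\medskip\noindent\emph{2. Unmarked subtrees behave like the ideal tree.}
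Call the execution \emph{bad} if at some moment there is an unmarked vertex $v$, first reached through a wire, from which $k$ further wires descend in the forest within layers $k,\ldots,h-k$. We show that this has negligible probability.

Fix the index of the step that first reaches $v$, and stop as soon as the $k$ wires have been followed. Let $T$ record the lookups of the steps that query $v$ or its descendants, and let $|T|$ be the number of these steps. Let $O$ record all other lookups. If $v$ is still unmarked, then no step of $T$ is an alarm. Moreover, no step of $O$ involves $v$ or a descendant of $v$, except the step that first reached $v$.

Compute the probability of the record by exposing $O$ first and $T$ afterwards. In this order too, no lookup of $T$ completes a rail. Indeed, a complete rail inside $T$ would have raised an alarm. One with links in both $O$ and $T$ must pass through $v$, but $T$ extends that rail by only $k$ links, which end before any stub. Port numbers in $T$ have their ideal law. By $(*)$, the probability of this record with $v$ unmarked is at most
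\[
\PP(O)\cdot\big(1+O(q/N)\big)^{|T|}\,\PP_{\rm ideal}(T)\cdot(1-\kappa)^{|T|}\le\PP(O)\,\PP_{\rm ideal}(T).
\]
The right side is the probability of the same record in a hybrid experiment. There, queries at $v$ and its descendants are answered from an independent ideal tree, all others are answered from $\Hide(H)$, and we halt if the answers become inconsistent. The stopped records are mutually exclusive, and in each of them the algorithm follows $k$ wires from the root of the ideal tree. Lemma \ref{lem:tree} and a union bound over $2q$ indices prove the claim.

\medskip\noindent\emph{3. Each long rail needs many alarms.}
Suppose the execution is not bad. A long rail contains at least $\lambda/5$ disjoint \emph{blocks}, each consisting of $4k+5$ consecutive vertices in layers $k,\ldots,h-k$ joined by looked-up links. We claim that each block contains a junction or a vertex involved in an alarm.

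Suppose no vertex of the block is involved in an alarm, so that each is reached exactly once. Orient each link towards the vertex returned by its lookup. No vertex has two incoming links, so there is an oriented path $u_0,u_1,\ldots,u_{2k+2}$. Let $1\le i\le2k+1$. The step that looked up the link from $u_i$ to $u_{i+1}$ did not reach $u_i$, so it queried $u_i$. Hence $u_{i+1}$ is a child of $u_i$. Also $u_i$ was shown by the one step that reached it, which means that it was reached through a wire.

Since the execution is not bad, $u_1$ is already marked when $u_{k+1}$ is reached, while $u_{k+1}$ is then unmarked. Likewise, $u_{k+1}$ is marked by the time $u_{2k+1}$ is reached. The marking that first covers $u_{k+1}$ has its junction among $u_1,\ldots,u_k$, which proves the claim.

An alarm involves at most four vertices and creates at most four junctions. Thus
\[
(\lambda/5)Z\le8\big(7(Y+Z)+Y'\big),
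\]
which gives $Z\le Y+Y'$ for large $\lambda$. Bad executions contribute negligibly to $\EE[Z]$, since $Z\le N$.
\end{proof}

\paragraph{The simulator.}
We now show that short segments reveal almost nothing about $\pi$. The \emph{left} and \emph{right quarters} consist of the sets $X_t$ with $t\le h/4$ and $t\ge3h/4$ respectively. Call a set $\tau$ of links \emph{tame} if it meets two conditions:
\begin{itemize}[nosep]
\item it has at most $q$ complete rails and at most $q+h+2$ other links;
\item for one of the two quarters, every incomplete segment meeting it has fewer than $r$ links.
\end{itemize}
Let $\Omega_\pi(\tau)$ be the number of tuples $(\pi_t)$ that contain $\tau$ and have product $\pi$.

\begin{lemma}\label{lem:tame}
If $\tau$ is tame and $\pi,\pi'$ both agree with its complete rails, then $\Omega_{\pi'}(\tau)=(1\pm m^{-\omega(1)})\,\Omega_\pi(\tau)$.
\end{lemma}

\begin{proof}
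Delete the complete rails, leaving at least $N-q$ others. By symmetry, assume that the relevant quarter is the left one. First let $\pi'$ differ from $\pi$ by exchanging the images of two stubs $a,a'$.

Given a tuple with product $\pi$, find the first position in the left quarter at which neither the rail of $a$ nor that of $a'$ uses a link of $\tau$. Exchange the heads of their two links there. The result contains $\tau$ and has product $\pi'$, and the same rule recovers the original tuple.

If there is no such position, then one of the two rails uses at least $h/8$ links of $\tau$ in the quarter. It therefore enters at least $K=\lfloor h/(8r)\rfloor-1$ nontrivial segments through links outside $\tau$. Take a uniform tuple counted by $\Omega_\pi(\tau)$, and reveal one of these rails from its left stub. Entering a segment in the quarter cannot complete the rail. By Lemma \ref{lem:switch}, each new link enters a nontrivial segment with conditional probability $O((q+h)/N)\le1/h$. There are at most $h/2$ trials, so $K$ entries occur with probability at most $2^{-K}$.

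Hence $\Omega_{\pi'}(\tau)\ge(1-2^{1-K})\Omega_\pi(\tau)$, where $2^{-K}$ is negligible. Any two admissible bijections are connected by at most $N$ exchanges, and their roles are symmetric.
\end{proof}

\begin{theorem}\label{thm:hide}
The graph $\Hide(H)$ has $m\log^{O(1)}m$ edges and new vertices. Its vertex set and degrees depend only on those of $H$. Moreover:
\begin{enumerate}[nosep,label=(\alph*)]
\item Every path between vertices of $H$ with only new vertices in its interior runs from the tail to the head of an edge of $H$. Except with negligible probability, all edges of $H$ are represented by internally disjoint paths of this kind.
\item Any algorithm making $q\le m/\lambda^8$ queries to $\Hide(H)$ can be simulated, with negligible error in total variation, using $O(q^2/m)$ queries to $H$ in expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
The size bounds follow from Algorithm \ref{alg:hide}.

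(a) Such a path climbs from level $0$ to level $h$ in $h$ edges. Only wires raise the level, and they raise it by one, so the path is a rail.

For each side of each layer, the number of special ports whose $\chi_t$-edge changes the level is hypergeometric, with mean at most $2N/h^2$. By Hoeffding's inequality, all $2h$ of these numbers are at most $N/(4h)$, except with negligible probability. In that case at least half of the rails are paths of the graph. The bijection $\pi_{-1}$ is uniform and independent of the $\chi_t$ and of $\pi_0,\ldots,\pi_{h-1}$. So all $\lambda^2$ copies of a given edge miss these rails with probability at most $2^{-\lambda^2}$, and a union bound applies.

(b) The simulator draws the $\chi_t$, the names and the port numbers itself. It keeps a set $\tau$ of revealed links, and an arbitrary bijection $\tilde\pi$ that agrees with the values of $\pi$ it has queried. It samples each new link from its conditional law given $\tau$, as if the product were $\tilde\pi$.

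Suppose a lookup creates an incomplete segment with at least $r$ links. That segment has fewer than $2r$ links, so it misses one of the quarters. The simulator extends it link by link, away from that quarter, until it reaches a stub. It then queries $\pi$ or $\pi^{-1}$ at this stub, which costs one query to $H$. Finally it updates $\tilde\pi$ and samples the rest of the rail in one move. Between lookups, therefore, all incomplete segments have fewer than $r$ links, and $\tau$ is tame at all times.

With $\pi$ in place of $\tilde\pi$, this procedure would be an exact simulation, and its queries to $H$ would lie on distinct long rails. A move from $\tau$ to $\tau'$ has probability $\Omega_{\tilde\pi}(\tau')/\Omega_{\tilde\pi}(\tau)$, and both $\pi$ and $\tilde\pi$ agree with the complete rails of $\tau'$. By Lemma \ref{lem:tame}, each of the $O(qh)$ moves has negligible error. Lemma \ref{lem:long} bounds the expected number of queries.
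\end{proof}

\subsection{Lower Bounds}\label{ssec:lower}

\begin{theorem}\label{thm:reach}
For every $\eta>0$ there is a $C$ such that the following holds for infinitely many $n$. Consider $n$-vertex acyclic digraphs with in- and out-degrees at most $2$, and with $\nu\ge n/\log^Cn$ designated sources and as many targets. Then $n^{1-\eta}$ queries are needed to distinguish, with probability $2/3$, graphs with $\nu$ vertex-disjoint source--target paths from graphs with no source--target path.
\end{theorem}

\begin{proof}
Fix $\ell$ with $2^{-\ell}<\eta$. Start from vertices $s_i,s'_i,t_i,t'_i$ for $i\le\nu$, with sources $s_i$ and targets $t_i$. The \emph{yes} graph has edges $s_i\to t_i$ and $s'_i\to t'_i$. The \emph{no} graph has edges $s_i\to t'_i$ and $s'_i\to t_i$. Apply $\Hide$ to each graph $\ell$ times. The results are acyclic and have size $\nu\log^{O(\ell)}\nu$. By Theorem \ref{thm:hide}(a), they are of the two required kinds with probability $1-o(1)$.

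Let $A_j(q)$ be the best advantage of an algorithm with at most $q$ queries in telling the two distributions apart after $j$ applications. Put $q_j=\nu^{1-2^{-j}}/c$, for a large constant $c=c(\ell)$, so that $q_{j-1}=cq_j^2/\nu$. Run the simulator of Theorem \ref{thm:hide}(b), and stop it if it needs more than $q_{j-1}$ queries. Markov's inequality gives
\[
A_j(q_j)\le A_{j-1}(q_{j-1})+\frac1{10\ell}+o(1).
\]
Since $q_0<1$, we have $A_0(q_0)=0$, and hence $A_\ell(q_\ell)\le1/10+o(1)$.

Finally, replace each vertex by a binary in-tree and a binary out-tree with a common root. This preserves both promises and increases the size by a constant factor. A query to the new graph needs at most one query to the old one. For large $\nu$ we have $q_\ell\ge n^{1-\eta}$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $d$ with the following property. For every $\eta>0$ there is a $C$ such that, for infinitely many $n$, any algorithm needs $n^{1-\eta}$ queries to distinguish, with probability $2/3$, the following two kinds of $n$-vertex digraphs with degrees at most $d$: those with $\Phi\ge\log^{-C}n$, and those having a set $S$ with $n/3\le|S|\le2n/3$ and $e(S,\Sb)=0$.
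\end{theorem}

\begin{proof}
Take a graph from Theorem \ref{thm:reach}, with parameter $\eta/2$. For each of its vertices $x$, add two vertices and the path $b_x\to x\to a_x$. Add $a_s\to s$ for each source $s$, and $t\to b_t$ for each target $t$. On each of the sets $\{a_x\}$ and $\{b_x\}$, place a fixed constant-degree undirected graph of edge expansion at least $1$, with its edges oriented both ways. Let $n$ be the new number of vertices. Each query costs at most one query to the original graph.

If there is no source--target path, the set reachable from $\{a_x\}$ contains no $b_x$. It is the required set $S$.

Suppose there are $\nu$ disjoint paths. Fix any $S$ and put $c=e(S,\Sb)$. Each of the two expanders has at most $c$ vertices on its smaller side of the cut. There are three cases.
\begin{itemize}[nosep,leftmargin=*]
\item At most half of the $a_x$ lie in $S$. Then at most $c$ of the paths $b_x\to x\to a_x$ end in $S$, and at most $c$ others meet $S$. So $|S|\le6c$.
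\item At most half of the $b_x$ lie in $\Sb$. In the same way, $|\Sb|\le6c$.
\item Otherwise, all but $2c$ of the $\nu$ disjoint paths, extended to run from $a_s$ to $b_t$, start in $S$ and end in $\Sb$. So $\nu\le3c$.
\end{itemize}
Thus $\Phi=\Omega(\nu/n)$, and the theorem follows after increasing $C$.
\end{proof}

\section{The Bidirectional Expansion Tester}\label{sec:tester}

\subsection{Algorithm}

A digraph expands if its underlying undirected graph expands and its edges carry a circulation with comparable weights. We test these two conditions separately. Here $d$ and $\eta$ are constants, and $0<\phi,\epsilon\le1$.

For the first condition we use the theorem of Kale and Seshadhri~\cite{KS}. For undirected graphs with a fixed degree bound, it gives a tester with $\widetilde O(n^{1/2+\eta}/(\epsilon\alpha^2))$ queries. The tester accepts graphs of edge expansion at least $\alpha$. It rejects graphs that need more than $\epsilon n$ edge changes to reach expansion $c\alpha^2$ within the degree bound, where $c>0$ depends on that bound and on $\eta$. By repetition, its error probability is at most $1/10$.

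For the second condition, let $\beta=\lceil2d/\phi\rceil$ and $b_v=d^{in}(v)-d^{out}(v)$. A vector $f\in[0,\beta]^E$ leaves at $v$ the \emph{excess}
\[
x_v=b_v+\sum_{e\text{ into }v}f_e-\sum_{e\text{ out of }v}f_e .
\]
The excesses sum to zero, satisfy $|x_v|\le2d\beta$, and vanish exactly when $1+f$ is a circulation. An edge $e=(u,v)$ gives an \emph{arc} $u\to v$ of slack $\beta-f_e$ and an arc $v\to u$ of slack $f_e$. Pushing along the first increases $f_e$, and pushing along the second decreases it.

\begin{algorithm}[ht]
\caption{\texttt{Directed-Expansion-Test}$(G,\phi,\epsilon)$}\label{alg:test}
\begin{algorithmic}[1]
\STATE Run the tester of~\cite{KS} on the underlying simple graph, with degree bound $2d$, expansion $\phi/d$ and distance $\epsilon/4$. Reject if it rejects.
\STATE Define $x$ by starting from $f=0$ and performing $L=\lceil32\beta^2\ln(16d/\epsilon)\rceil$ rounds. In each round, simultaneously push $s_a(x_u-x_v)_+/(4d\beta)$ along every arc $a=(u\to v)$ of slack $s_a$.
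\STATE Sample $\Theta(d\beta/\epsilon)$ vertices $v$, and compute each $x_v$ from the radius-$(L+1)$ neighborhood of $v$.
\STATE Accept if and only if the sample mean of $|x_v|$ is at most $\epsilon/4$.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{lemma}\label{lem:balance}
The rounds keep $f$ in $[0,\beta]^E$. If $\Phi(G)\ge\phi$, each round multiplies $\|x\|_2^2$ by at most $1-1/(16\beta^2)$.
\end{lemma}

\begin{proof}
Let $g_a$ be the amount pushed along $a=(u\to v)$. Then $g_a\le s_a$, which proves the first claim. Also $g_a\le(x_u-x_v)_+/(4d)$. Put $\mathcal E=\sum_as_a(x_u-x_v)_+^2$. At most $2d$ arcs are used at each vertex, so $\|x\|_2^2$ decreases by at least
\[
2\sum_ag_a(x_u-x_v)-4d\sum_ag_a^2\ \ge\ \sum_ag_a(x_u-x_v)\ =\ \frac{\mathcal E}{4d\beta}.
\]
The total slack of the arcs leaving a set $S$ is
\begin{equation}\label{eq:slack}
\beta\,e(S,\Sb)+x(S)-b(S).
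\end{equation}
A superlevel set of $x$ has $x(S)\ge0$, and every set has $|b(S)|\le d\min\{|S|,|\Sb|\}$. So for superlevel sets, \eqref{eq:slack} is at least $d\min\{|S|,|\Sb|\}$. Let $y$ be $x$ minus a median of $x$. Integrating over the superlevel sets of $y|y|$ and applying Cauchy--Schwarz,
\[
d\|y\|_2^2\le\sum_as_a(y_u-y_v)_+\big(|y_u|+|y_v|\big)\le\sqrt{\mathcal E}\,\sqrt{4d\beta}\,\|y\|_2 .
\]
Since $x$ has mean zero, $\|y\|_2\ge\|x\|_2$. Hence $\mathcal E\ge d\|x\|_2^2/(4\beta)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg:test} is a $(\phi,\Omega(\phi^3),\epsilon)$-tester with $\widetilde O(n^{1/2+\eta}/(\epsilon\phi^2))+(2/\epsilon)^{O(1/\phi^2)}$ queries.
\end{theorem}

\begin{proof}
Each sample costs $(2d)^{O(L)}$ queries, which gives the query bound. By Chernoff bounds, line 4 distinguishes $\|x\|_1\le\epsilon n/16$ from $\|x\|_1>\epsilon n/2$ with probability $9/10$. If $\Phi(G)\ge\phi$, then the underlying graph has expansion at least $\phi/d$, and Lemma \ref{lem:balance} gives $\|x\|_1\le\sqrt n\|x\|_2\le\epsilon n/16$. So the algorithm accepts with probability at least $4/5$.

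Conversely, suppose it accepts with probability above $1/3$. Then $\|x\|_1\le\epsilon n/2$. Since \eqref{eq:slack} is nonnegative, $b(S)-\beta e(S,\Sb)\le\epsilon n/4$ for all $S$. By the max-flow min-cut theorem, an integral flow $f'\le\beta$ routes all but $\epsilon n/4$ units of the supplies $b_+$ to the demands $b_-$. Pair the remaining units of supply and demand, and add an edge for each pair. The degrees stay at most $d$. Weights $1+f'$ on the old edges and $1$ on the new edges form a circulation.

Line 1 also accepts with probability above $1/3$. So adding at most $\epsilon n/4$ undirected edges, at most $2d$ at each vertex, gives the underlying graph expansion $\Omega(\phi^2)$. Add these edges in both directions with weight $1$. The resulting digraph has degrees at most $3d$ and a circulation with weights in $[1,\beta+1]$. Each direction of a cut therefore holds at least a $1/(\beta+2)$ fraction of its edges, and the expansion is $\Omega(\phi^3)$. We added fewer than $\epsilon n$ edges.
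\end{proof}

\section{Applications of Edge Hiding}\label{sec:apps}

In each statement below, $\eta>0$ is arbitrary and $C$ depends on $\eta$.

\begin{itemize}[leftmargin=*]
\item\textbf{Finding Paths in Expanders:} In an undirected bounded-degree graph of expansion $\phi$, colliding lazy walks connect any two vertices in time $\widetilde O(\sqrt n/\phi^2)$. In digraphs of expansion $\log^{-C}n$, finding a path between two given vertices takes time $n^{1-\eta}$. Indeed, finding and checking a path from $a_x$ to $b_x$ distinguishes the two cases in the proof of Theorem \ref{thm:lower}.

\item\textbf{Estimating Flows:} By Theorem \ref{thm:reach}, estimating the maximum flow between two vertex sets to within $n/\log^Cn$ takes $n^{1-\eta}$ queries. This holds for acyclic graphs with unit capacities and in- and out-degrees at most $2$.

\item\textbf{Matching Size in Degree Three:} Take a graph from Theorem \ref{thm:reach}. Form a left copy $x_L$ of every non-target and a right copy $x_R$ of every non-source. Join $x_L$ to $y_R$ for each edge $x\to y$, and $x_L$ to $x_R$ whenever both exist. The $\nu$ disjoint paths give a perfect matching, of size $n-\nu$. If there is no path, the right copies of the vertices reachable from the sources and the left copies of the others form a vertex cover of size $n-2\nu$. So estimating the matching size of a bipartite graph of maximum degree $3$ to within $n/\log^Cn$ takes $n^{1-\eta}$ queries. The constructions of~\cite{BRR23,BRR24} use degrees that grow with $n$.
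\end{itemize}

\end{document}
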